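# One-Bit Decoding for Information Continuity in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Posterior Matching chooses examples for labeling by comparing the channel input distribution of each example with a capacity-achieving distribution. In logistic regression, this rule is supported by the information continuity theorem of Canal, Bloch, and Rozell, which bounds the information lost by a constant times a Wasserstein distance. In this work, we give a short proof of that theorem by viewing a transport plan as a code for a single bit. Fano's inequality and one tangent line to the binary entropy function then yield the bound. The proof is self-contained, including the capacity calculation, and improves the constant at every power level. The same argument also determines the order of the best constant over power-constrained inputs.

## 1 Introduction

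In Bayesian active learning, the value of an unlabeled example is often measured by the information its label would reveal about the model parameters (Lindley, 1956; MacKay, 1992). Evaluating this quantity over a large pool can be costly, which motivates selection rules that are cheaper to compute but remain provably tied to information gain.

Canal et al. (2021) obtain such a rule by treating the labeler as a noisy channel. Their method, *Approximate Posterior Matching* (APM), picks the example whose channel input is nearest in Wasserstein distance to the capacity-achieving input. Their main theorem (Theorem 3.1 there) shows that in logistic regression this distance controls the loss in information gain. The proof compares output entropies and conditional entropies separately. It requires a Lipschitz constant for the conditional entropy, which is given numerically, and two applications of Kantorovich–Rubinstein duality. It also requires a separate concavity argument to keep the label probability away from 0 and 1, where the binary entropy has unbounded slope.

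Our main contribution is a proof that needs none of these steps. The capacity-achieving input is a scaled fair bit, so any coupling with it describes a way of sending that bit across the channel. The probability that the bit arrives intact gives a lower bound on the whole mutual information. Only one entropy then has to be estimated, and only from above, so a single tangent line suffices.

The resulting theorem is somewhat stronger than the original, since it has a smaller constant and holds for the smaller 1-Wasserstein distance. As a supplement, we show that this constant is asymptotically optimal at low power, and we find the optimal order at high power.

### 1.1 Related Work

The closest work is that of Canal et al. (2021), who adapt posterior matching (Shayevitz and Feder, 2011) to example selection. The model, the capacity formula, and the continuity theorem are theirs, and theirs is the only earlier proof of the theorem that we know. Their capacity calculation follows Singh et al. (2009), who treat the one-bit quantized Gaussian channel by applying Jensen's inequality to the squared input. We keep this idea, but omit the symmetrization step and read convexity off a first derivative. Other lower bounds on the information gain of logistic queries, specific to log-concave posteriors, appear in Canal et al. (2019).

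The tools we use are classical. Polyanskiy and Wu (2016) study the Wasserstein continuity of information measures through couplings, and their Proposition 8 combines a coupling with Fano's inequality to compare entropies on finite alphabets. Our use of Fano's inequality followed by a tangent line can also be read as an instance of the fixed-decoder bound of Barber and Agakov (2003). What we add is the observation that these tools prove the continuity theorem directly when applied to the sign of the coupled optimal input.

## 2 Logistic Regression as a Communications Model

At iteration $n$, a learner holds a labeled set $\mathcal L_{n-1}$, a posterior over weights $\theta\in\mathbb R^d$, and a pool $\mathcal U_n\subseteq\mathbb R^d$ of unlabeled examples. Each $x\in\mathcal U_n$ defines a channel input $L_n=x^T\theta$, whose posterior distribution $p_{L_n\mid\mathcal L_{n-1}}$ depends on $x$. An input $L$ produces a label $Y\in\{-1,1\}$ according to

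$$\Pr(Y=y\mid L)=f(yL),\qquad f(\ell)=\frac1{1+e^{-\ell}}.$$

We measure information in nats; dividing by $\ln2$ converts to bits. Let $h_b(q)=-q\ln q-(1-q)\ln(1-q)$ be the binary entropy function, which is concave. For $L\sim p_L$, the *information gain* is

$$I(p_L,f):=I(L;Y)=H(Y)-\mathbb E[h_b(f(L))].$$

We will use two derivatives:

$$f'(\ell)=\frac1{4\cosh^2(\ell/2)},\qquad h_b'(f(\ell))=\ln\frac{1-f(\ell)}{f(\ell)}=-\ell. \tag{1}$$

In particular, $0<f'\le\frac14$, and $f'$ decreases on $[0,\infty)$.

### 2.1 Channel Capacity

For $P>0$, let $\mathcal C_P$ be the set of input distributions with $\mathbb E[L^2]\le P$. Let $B_t$ be the distribution of $tS$, where $S$ is uniform on $\{-1,1\}$, and define

$$C:=\ln2-h_b(f(\sqrt P)).$$

The following known result identifies $C$ as the capacity under the power constraint.

**Proposition 2.1** (Canal et al., 2021). *Every $p_L\in\mathcal C_P$ satisfies $I(p_L,f)\le C$, and equality holds for $p_L=B_{\sqrt P}$.*

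We reprove this proposition so that nothing depends on the earlier analysis. All proofs are collected in Appendix A.

### 2.2 Approximate Posterior Matching

For $r\in\{1,2\}$, the $r$-Wasserstein distance is

$$W_r(\mu,\nu)=\inf\bigl(\mathbb E|U-V|^r\bigr)^{1/r},$$

where the infimum runs over all *couplings*, meaning jointly distributed pairs with $U\sim\mu$ and $V\sim\nu$. The Cauchy–Schwarz inequality gives $W_1\le W_2$. APM queries an example $x\in\mathcal U_n$ that minimizes $W_2(p_{L_n\mid\mathcal L_{n-1}},B_{\sqrt P})$.

## 3 Information Continuity in Logistic Regression

We can now state the main result, which relates the APM objective to information gain.

**Theorem 3.1.** *Let $P>0$ and $K_P=\sqrt P/4$. Every $p_L\in\mathcal C_P$ satisfies*

$$0\le C-I(p_L,f)\le K_P\,W_1(p_L,B_{\sqrt P}). \tag{2}$$

*In particular, assume that every $x\in\mathcal U_n$ induces a distribution $p_{L_n\mid\mathcal L_{n-1}}\in\mathcal C_P$, and write $\widetilde C_n=\max_{x\in\mathcal U_n}I(p_{L_n\mid\mathcal L_{n-1}},f)$. Then every $x\in\mathcal U_n$ satisfies*

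$$\widetilde C_n-I(p_{L_n\mid\mathcal L_{n-1}},f)\le K_P\,W_2(p_{L_n\mid\mathcal L_{n-1}},B_{\sqrt P}). \tag{3}$$

Inequality (3) is Theorem 3.1 of Canal et al. (2021), under the same hypothesis. In nats, their proof gives the constant $\sqrt P/4+\kappa$, where $\kappa\approx0.22$ is the Lipschitz constant of $h_b\circ f$. Our argument removes the term $\kappa$. It places no assumption on the prior and does not require $p_L$ to have a density.

To see the idea, put $t=\sqrt P$ and couple $L$ with $tS$. If the bit $S$ is sent using the ideal input $tS$, the label equals $S$ with probability $f(t)$. If it is sent using $L$, this probability falls by at most $\frac14\mathbb E|L-tS|$. By concavity, each unit of lost probability costs at most $|h_b'(f(t))|=t$ nats in Fano's bound. The constant $K_P$ is the product of these two slopes.

### 3.1 Sharpness Results

It is natural to ask how much so short an argument gives away. Let $K_P^*$ be the least constant $K$ such that $C-I(p_L,f)\le K\,W_2(p_L,B_{\sqrt P})$ for all $p_L\in\mathcal C_P$. The next result is not used in the proof of Theorem 3.1.

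**Proposition 3.2.** *With $t=\sqrt P$,*

$$\max\Bigl\{t f'(t),\ \frac Ct\Bigr\}\le K_P^*\le\min\Bigl\{\frac t4,\ \frac4{et}\Bigr\}.$$

Since $f'(0)=\frac14$, we have $K_P^*/K_P\to1$ as $P\to0$. Since $C\to\ln2$ as $P\to\infty$, the best constant at high power has order $1/\sqrt P$. The two upper bounds have product $1/e$, so (3) also holds with the absolute constant $e^{-1/2}$ in place of $K_P$.

The lower bounds concern the full class $\mathcal C_P$. We do not claim sharpness for the smaller family of inputs that a particular prior and pool can induce.

## 4 Conclusion

Information continuity for the logistic channel follows from the reliability of a single transmitted bit. This viewpoint replaces separate estimates of two entropies with one application of Fano's inequality, and it improves the constant. The feature of the optimal input that matters is that it is uniform on a finite set, which suggests trying the same approach for multiclass models whose optimal inputs share this property.

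## A Proofs of Analytical Results

Throughout, $t=\sqrt P$. We use two textbook facts from information theory (Cover and Thomas, 2006). The first is that conditioning does not increase entropy. The second is the data processing inequality: $I(S;Y)\le I(L;Y)$ whenever $S$ and $Y$ are conditionally independent given $L$.

### A.1 Proof of Proposition 2.1

*Proof.* The function $\phi(u)=h_b(f(\sqrt u))$ is continuous on $[0,\infty)$. By (1), $\phi'(u)=-\frac12f'(\sqrt u)$ for $u>0$, which is negative and increasing. Hence $\phi$ is decreasing and convex, and Jensen's inequality gives

$$I(p_L,f)=H(Y)-\mathbb E[\phi(L^2)]\le\ln2-\phi(\mathbb E[L^2])\le\ln2-\phi(P)=C.$$

Under $B_t$, the label is uniform and $L^2=P$, so equality holds. ∎

### A.2 Proof of Theorem 3.1

*Proof.* Let $(L,tS)$ be any coupling of $p_L$ and $B_t$, so that $S$ is uniform on $\{-1,1\}$. Draw $Y$ with $\Pr(Y=y\mid L,S)=f(yL)$, and set

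$$q:=\Pr(Y=S)=\mathbb E[f(SL)].$$

We have $H(S\mid Y)=H(SY\mid Y)\le H(SY)=h_b(q)$, where $SY$ denotes the product; this is Fano's inequality for one bit. By data processing,

$$I(p_L,f)\ge I(S;Y)\ge\ln2-h_b(q). \tag{4}$$

The concave function $h_b$ lies below its tangent at $f(t)$, which has slope $-t$ by (1). Therefore

$$
\begin{aligned}
C-I(p_L,f)&\le h_b(q)-h_b(f(t))&&\text{by (4)}\\
&\le t\,\mathbb E[f(t)-f(SL)]&&\text{tangent line}\\
&\le\frac t4\,\mathbb E|L-tS|&&\text{since $|f'|\le\tfrac14$ and $|t-SL|=|L-tS|$.}
\end{aligned}
$$

Taking the infimum over couplings gives the upper bound in (2). Proposition 2.1 gives the lower bound, and also $\widetilde C_n\le C$. Together with $W_1\le W_2$, this proves (3). ∎

### A.3 Proof of Proposition 3.2

*Proof.* For $0\le s<t$, the distribution $B_s$ lies in $\mathcal C_P$ and has information gain $\ln2-h_b(f(s))$. The coupling $(sS,tS)$ shows that $W_2(B_s,B_t)\le t-s$, so

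$$K_P^*\ge\frac{h_b(f(s))-h_b(f(t))}{t-s}.$$

The right side equals $C/t$ at $s=0$, and by (1) it tends to $tf'(t)$ as $s\uparrow t$. This proves both lower bounds.

Theorem 3.1 gives $K_P^*\le t/4$. For the other upper bound, we first show that

$$\sqrt{f(\delta-t)}\le\sqrt{f(-t)}+\frac\delta t\qquad\text{for all }\delta\ge0. \tag{5}$$

For $\delta\ge t$, this holds because $f\le1$. For $\delta\le t$, note that $(\sqrt f)'(\ell)=\frac12\sqrt{f(\ell)}\,(1-f(\ell))\le\frac12e^{\ell/2}$. Integrating,

$$\sqrt{f(\delta-t)}-\sqrt{f(-t)}\le e^{(\delta-t)/2}-e^{-t/2}.$$

The right side is convex in $\delta$, vanishes at $\delta=0$, and is less than 1 at $\delta=t$. It is therefore at most $\delta/t$, which proves (5).

Now take any coupling and define $q$ as in Appendix A.2. Put $\Delta=|L-tS|$, $a=\sqrt{1-q}$, and $b=\sqrt{f(-t)}$. Since $-SL\le\Delta-t$, we have $a^2=\mathbb E[f(-SL)]\le\mathbb E[f(\Delta-t)]$. By (5) and the triangle inequality for the root-mean-square norm,

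$$a\le b+\frac1t\sqrt{\mathbb E[\Delta^2]}.$$

By (4) and the symmetry of $h_b$, we have $C-I(p_L,f)\le h_b(a^2)-h_b(b^2)$. If $a\le b$, this difference is nonpositive because $b^2<\frac12$. If $a>b$, it is at most $\frac4e(a-b)$, because for $0<v<1$,

$$\frac d{dv}h_b(v^2)=2v\ln\frac{1-v^2}{v^2}\le4v\ln\frac1v\le\frac4e.$$

In both cases $C-I(p_L,f)\le\frac4{et}\sqrt{\mathbb E[\Delta^2]}$. Taking the infimum over couplings gives $K_P^*\le4/(et)$. ∎
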